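# The Minimax Regret of Exponential Reward Weighting under Sparse and Noisy Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential reward-weighted fine-tuning (Exp-RSFT) fits a recommender to logged interactions, using weights $\exp(\hat R/\lambda)$. Chidambaram et al. (2026) bound its suboptimality by a coverage cost plus a noise cost. Their bound concerns an ideal policy, built from the exact logging probabilities and a reward for every trajectory. We study what can be learned from $n$ logged trajectories and a class of $e^d$ policies containing that ideal policy. First, we prove a finite-sample bound for Exp-RSFT with no dependence on catalog size or horizon. It improves the earlier coverage–noise bound even at $n=\infty$, and its leading constants are exact. Second, for independent records we determine the minimax regret over all learners, with exact leading constants. It has four regimes. It reaches its infinite-data value at $n\approx d\exp\big(R/\lambda+3\sigma^2/(2\lambda^2)\big)$, where $R$ is the reward range and $\sigma$ the noise level. A new learner based on clipped weights and consensus attains it, including at sample sizes where Exp-RSFT can lose almost the whole reward range.

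## 1 Introduction

A generative recommender produces items one at a time from a user's history. To improve on imitation, one can fine-tune it on logged trajectories and weight each by its exponentiated reward. This method, Exp-RSFT, uses neither a reward model nor propensity scores.

Chidambaram et al. (2026) analyze it for mean rewards in $[0,R]$ and $\sigma$-sub-Gaussian noise. Their main theorem bounds the suboptimality of the tilted logging policy, with probability $1-\delta$, by

$$
\lambda\log\frac1{p^\star}+R\big(e^{2\epsilon/\lambda}-1\big),\qquad \epsilon=\sigma\sqrt{2\log(2|\mathcal T|/\delta)}.\tag{1}
$$

Here $p^\star$ is the logging probability of an optimal trajectory and $\mathcal T$ is the set of trajectories. Three issues remain.

- **Sparsity is absent from the bound.** The sample size does not appear in (1). A real log may show each context only once, so the tilt must be learned across contexts.
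- **The noise cost grows with the catalog.** At a fixed temperature, (1) becomes vacuous as $|\mathcal T|$ grows.
- **There is no lower bound.** An upper bound does not show that its preferred temperature is best, or that another learner cannot do better.

We address all three.

- **An exact finite-sample analysis of Exp-RSFT.** We extend (1) to the policy fitted to the data and remove $|\mathcal T|$ (Theorem 4.3). Let $L$ bound the mean of $\log(1/p^\star)$. For independent records, the worst-case regret is, to leading order (Theorem 4.6),
$$
\min\Big\{R,\ \lambda L+\max\Big\{\frac{\sigma^2}{2\lambda},\ R+\sigma\sqrt{2\log n}-\lambda\log\frac nd\Big\}\Big\}.
$$
- **A better learner and a matching lower bound.** We give a new algorithm that also needs no reward model or propensities (Theorem 4.4). No learner improves on its leading terms (Theorem 4.5).
- **A temperature that depends on the sample size.** The minimax formula has an explicit minimizer in $\lambda$, with value of order $\sigma\sqrt L+RL/\log(n/d)$ (Corollary 4.7).

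## 2 Related Literature

**Exponential reward weighting.** The method goes back to Peters and Schaal (2007), Wang et al. (2018) and Nair et al. (2020). The closest work is Chidambaram et al. (2026), whose comparator formulation we keep. Shu et al. (2026) give a finite-sample analysis in which several rollouts per prompt are used to estimate the partition function. Zhang and Zhang (2026) use groups of responses and a known reference policy. We have one trajectory per draw of the context, and the policy being tilted is unknown.

**Offline bandits.** Polynomial rates are available with known propensities (Gabbianelli et al. 2023), or with reward estimation and a known reference policy (Zhao et al. 2025; Ji et al. 2026). Our lower bound measures the price of having neither. Exponential dependence on inverse temperature also occurs for entropic-risk objectives (Fei et al. 2020). Our objective is the ordinary mean reward.

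**Techniques we borrow.** Bounding selection bias by a change of measure follows Russo and Zou (2016); see Chu and Raginsky (2025) for Gibbs averages. Our likelihood argument is a weighted version of the Hellinger analysis of Zhang (2006), used for behavior cloning by Foster et al. (2024). The normalized pointwise minimum of several models comes from Vyas et al. (2023) and Kalai et al. (2025), who assume that the models overlap. We enforce overlap through reward-weighted tests on sets defined by the candidates, in the spirit of Yatracos (1985).

## 3 Background

### 3.1 Problem Setting

A context $s$ is drawn from a distribution $\mu$ on a countable set. A policy $\pi(\tau\mid s)$ is a distribution over the finitely many length-$T$ trajectories from $s$. The mean reward is $r(s,\tau)\in[0,R]$. Write

$$
V^\pi(s)=\sum_\tau\pi(\tau|s)\,r(s,\tau),\qquad V^\pi=\mathbb E_sV^\pi(s).
$$

The *regret* of $\pi$ is $\max_{\pi'}V^{\pi'}-V^\pi$.

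The data are $n$ records $(s_i,\tau_i,\hat R_i)$, with $s_i\sim\mu$ and $\tau_i\sim\pi_\beta(\cdot|s_i)$. The logging policy $\pi_\beta$ is unknown. The coverage cost of a comparator $\tilde\pi$ is

$$
D(\tilde\pi)=\mathbb E_sD_s(\tilde\pi),\qquad D_s(\tilde\pi)=D_{\rm KL}\big(\tilde\pi(\cdot|s)\,\|\,\pi_\beta(\cdot|s)\big).
$$

Let $p^\star(s)$ be the largest logging probability of an optimal trajectory. Then some optimal policy has $D=\mathbb E_s\log(1/p^\star(s))$.

### 3.2 Exponential Reward-Weighted Policy Optimization

Given a policy class $\Pi$, Exp-RSFT returns

$$
\hat\pi_{\rm E}\in\arg\max_{\pi\in\Pi}\ \frac1n\sum_{i=1}^n e^{\hat R_i/\lambda}\log\pi(\tau_i|s_i).\tag{2}
$$

The weights are not normalized within a context. Contexts with high rewards can therefore dominate the objective.

## 4 Theoretical Analysis

We first bound the regret of (2), then improve the algorithm, and then prove that both analyses are tight. A random seed $\omega$ represents noise shared between records.

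**Assumption 4.1 (Sub-Gaussian Noise).** Given $\omega$, the records are i.i.d., and the law of $(s,\tau)$ does not depend on $\omega$. The noise $\xi=\hat R-r(s,\tau)$ satisfies $\mathbb E[e^{t\xi}\mid s,\tau]\le e^{\sigma^2t^2/2}$ for all real $t$. This expectation also averages over $\omega$.

If $\xi$ is a function of $(\omega,s,\tau)$, we recover the arbitrarily correlated noise of Chidambaram et al. If $\omega$ is constant, we say that the *records are independent*.

**Assumption 4.2 (Realizable Tilt).** We have $|\Pi|\le e^d$ with $1\le d<n$, and $\Pi$ contains

$$
\pi_\lambda(\tau|s)\propto\pi_\beta(\tau|s)\,\mathbb E[e^{\hat R/\lambda}\mid\omega,s,\tau].
$$

The class may depend on $\omega$, but not otherwise on the data.

The policy $\pi_\lambda$ maximizes the population version of (2), and it is the policy that (1) analyzes. Assumption 4.2 makes explicit the premise that the model can represent it. Throughout, put

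$$
N=\frac{\sigma^2}{2\lambda},\qquad \ell=\log\frac nd,\qquad G=R-\lambda\ell .
$$

**Theorem 4.3 (Finite-Sample Comparator Bound).** *Let Assumptions 4.1 and 4.2 hold. For $\delta\in(0,1)$, set*

$$
\epsilon_j=\sigma\sqrt{2\log(5j/\delta)},\qquad \ell_\delta=\log\frac{n}{2(1+d+\log(5/\delta))}.
$$

*With probability at least $1-\delta$, every comparator $\tilde\pi$ satisfies*

$$
V^{\tilde\pi}-V^{\hat\pi_{\rm E}}\le\lambda D(\tilde\pi)+2\epsilon_1+2\lambda\log\Big(e^{N/(2\lambda)}+e^{(R+\epsilon_n-\lambda\ell_\delta)/(2\lambda)}\Big).\tag{3}
$$

*For independent records, the term $2\epsilon_1$ can be deleted.*

The last term is within $2\lambda\log2$ of $\max\{N,\ R+\epsilon_n-\lambda\ell_\delta\}$. The first entry is a noise cost and the second is a sparsity cost.

To compare with (1), take a single context and $\Pi=\{\pi_\lambda\}$, and let $n\to\infty$. The bound becomes $\lambda D(\tilde\pi)+N+2\epsilon_1$. For $\lambda\le R$ and $|\mathcal T|\ge3$,

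$$
N+2\epsilon_1\le 2\epsilon^2/\lambda+2\epsilon\le R\big(e^{2\epsilon/\lambda}-1\big).
$$

So (3) implies (1) in this range, and its noise cost does not involve the catalog.

For the optimal bound, define the *floor*

$$
A=\begin{cases}
N, & G\le-3N,\\
N+\tfrac12\big(G+\sqrt{N(3N-2G)}\big), & -3N\le G\le N,\\
2N, & N\le G\le2N,\\
N+G/2, & G\ge2N,
\end{cases}\tag{4}
$$

and the *effective temperature*

$$
\gamma=\max\{\lambda,\ (R-A)/\ell\}.
$$

The next algorithm recommends what several plausible policies agree on. We write $\mathbb E_n$ for the average over the records.

> **Algorithm 1: Clipped Consensus**
>
> **Parameters.** Set $k=\lceil10(R/\lambda)^2\rceil$, $\alpha=3kd/n$, $c=A+\lambda\ell$ and $\kappa=\dfrac{\lambda\,e^{-(A-N)/\lambda}}{64kR}$. Give each record the weight $f=\min\{1,e^{(\hat R-c)/\lambda}\}$.
>
> **Committees.** A committee is a nonempty $J\subseteq\Pi$ with $|J|\le k$. Define
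> $$Q_J(\tau|s)=\min_{\pi\in J}\pi(\tau|s),\qquad m_J(s)=\sum_\tau Q_J(\tau|s),\qquad B_J=\{s:m_J(s)<\kappa\}.$$
> For $\pi\in J$, let $S_{J,\pi}=\{(s,\tau):s\in B_J,\ \pi(\tau|s)=Q_J(\tau|s)\}$.
>
> 1. Discard each $\pi$ for which some committee $J\ni\pi$ has $\mathbb E_n[f\mathbf 1_{S_{J,\pi}}]>\frac1{2k}\mathbb E_n[f\mathbf 1_{B_J}]+2\alpha$.
> 2. Among committees of surviving policies, choose $J$ minimizing $\mathbb E_n\log(\kappa+m_J)+|J|\lambda/R$.
> 3. Output $\hat\pi_{\rm C}=Q_J/m_J$ outside $B_J$. On $B_J$, or if no policy survives, act arbitrarily.

**Theorem 4.4 (Comparator Bound for Clipped Consensus).** *Let Assumptions 4.1 and 4.2 hold with independent records, and let $\lambda\le R/2$. With probability at least $1-e^{-d}$, every comparator $\tilde\pi$ satisfies*

$$
V^{\tilde\pi}-V^{\hat\pi_{\rm C}}\le A+\gamma\big(D(\tilde\pi)+8\log(R/\lambda)+24\big).
$$

Failure probability $\delta$ is obtained by running the algorithm with $d\ge\log(1/\delta)$.

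We now show that every branch of (4) is necessary. Let $\mathcal I$ be the set of instances with independent records that satisfy both assumptions and $\mathbb E_s\log(1/p^\star(s))\le L$. The numbers of contexts and items are unrestricted. A learner receives the data, $\Pi$, $\mu$ and all numerical parameters. It may output any policy, in $\Pi$ or not. Its worst-case regret is the supremum over $\mathcal I$ of its expected regret. Let $\mathfrak M$ be the infimum of this quantity over all learners.

**Theorem 4.5 (Minimax Regret).** *There is a universal constant $C$ such that, if $\lambda\le R/2$ and $\min\{L,d,\ell\}\ge C\log(R/\lambda)$, then*

$$
\big|\,\mathfrak M-\min\{R,\ A+\gamma L\}\,\big|\le C\gamma\log(R/\lambda).
$$

When $A+\gamma L\le R$, the relative error is $O(\log(R/\lambda)/L)$. The leading constants are therefore exact when $L\gg\log(R/\lambda)$.

The expression $A+\gamma L$ equals its infinite-data value $\lambda L+\sigma^2/(2\lambda)$ precisely when $G\le-3N$, that is, when

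$$
n\ \ge\ d\exp\Big(\frac R\lambda+\frac{3\sigma^2}{2\lambda^2}\Big).\tag{5}
$$

At the other extreme, it is at least $R$ whenever $n\le de^L$.

**Theorem 4.6 (Worst Case of Exp-RSFT).** *Under the conditions of Theorem 4.5, suppose also that $d\ge C\log n$. Then the worst-case regret of $\hat\pi_{\rm E}$ is within $C\lambda\log(R/\lambda)$ of*

$$
\min\big\{R,\ \lambda L+\max\{N,\ G+\sigma\sqrt{2\log n}\}\big\}.
$$

The two algorithms can be far apart. Fix $R$, $\lambda$, $L$, $\sigma>0$ and a ratio $n/d$ satisfying (5), and let $n$ grow. Up to the stated errors, the worst-case regret of Exp-RSFT reaches $R$, while that of Clipped Consensus is at most $\lambda L+N$.

They differ even without noise. Before capping at $R$, the two formulas are then $\lambda L+G_+$ and $\lambda L+\frac12(1+L/\ell)G_+$. For $L<\ell$, both have a strict minimum at $\lambda=R/\ell$. Sparsity alone thus makes worst-case performance an inverted U in the temperature.

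**Corollary 4.7 (Optimal Temperature).** *If $\ell\ge5L$, then $A+\gamma L$ is minimized over $\lambda>0$ at*

$$
\lambda^\star=\max\Big\{\frac{\sigma}{\sqrt{2L}},\ \frac{R+\sqrt{R^2+6\sigma^2\ell}}{2\ell}\Big\}.
$$

*The minimum is $\lambda^\star L+\sigma^2/(2\lambda^\star)$, which is of order $\sigma\sqrt L+RL/\log(n/d)$.*

This comparison holds $d$ fixed and assumes that the class contains the tilt at the temperature in use.

## 5 Conclusions and Limitations

We replaced a one-sided bound for an ideal policy by matching finite-sample bounds, both for Exp-RSFT and for the best possible learner.

The results have limits. They average over contexts and assume a finite class containing the tilt, although (A5) below also accounts for fitting error. Theorems 4.4–4.6 require independent records and leave a logarithmic remainder. The minimax lower bound uses contexts that almost never repeat, and it does not apply to learners given propensities or a reward class. Algorithm 1 needs $R$ and $\sigma$, and it enumerates committees, so it is not computationally efficient. We report no experiments.

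## A Proofs

Except in Section A.5, divide all rewards by $\lambda$. Then $\lambda=1$, $N=\sigma^2/2$ and $\mathbb Ee^{t\xi}\le e^{Nt^2}$. All constants in $O(\cdot)$ are universal. Put $W=e^{\hat R}$ and

$$
Z(s)=\mathbb E[W\mid\omega,s],\qquad U(s)=\mathbb E[e^\xi\mid\omega,s],\qquad Z_0(s)=\sum_\tau\pi_\beta(\tau|s)e^{r(s,\tau)}.
$$

We use the Gibbs inequality $\sum_\tau\tilde\pi g\le D_s(\tilde\pi)+\log\sum_\tau\pi_\beta e^g$. Together with the definition of $\pi_\lambda$, it gives

$$
\log Z_0(s)\ge V^{\tilde\pi}(s)-D_s(\tilde\pi),\qquad \sum_\tau\pi_\lambda(\tau|s)e^{-r(s,\tau)}=\frac{U(s)}{Z(s)}.\tag{A1}
$$

For independent records, $Z(s)\ge Z_0(s)$ and $U(s)\le e^N$ for every $s$.

For $t\ge1$ we have $e^\xi\mathbf 1\{\xi>h\}\le e^{t\xi-(t-1)h}$. Taking $t=h/(2N)$ gives

$$
\mathbb E[e^\xi\mathbf 1\{\xi>h\}]\le e^{h-h^2/(4N)}\qquad(h\ge2N>0).\tag{A2}
$$

### A.1 Proof of Theorem 4.3

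**Claim (restated).** *With probability $1-\delta$, every $\tilde\pi$ has $V^{\tilde\pi}-V^{\hat\pi_{\rm E}}\le D(\tilde\pi)+2\epsilon_1+2\log(e^{N/2}+e^{(R+\epsilon_n-\ell_\delta)/2})$. For independent records, $2\epsilon_1$ is omitted.*

If $\epsilon_n<2N$, then $\epsilon_n^2=4N\log(5n/\delta)$ implies $\epsilon_n>\log n\ge\ell_\delta$. The bound then exceeds $R$ and is trivial. So assume $\epsilon_n\ge2N$. If $N=0$, the events in Steps 1 and 2 hold almost surely.

**Step 1 (noise event).** Let $\pi_0=\pi_\beta e^r/Z_0$. By Jensen's inequality,

$$
\mathbb E_s\log Z\ge\mathbb E_s\log Z_0+X,\qquad X=\mathbb E_s\sum_\tau\pi_0(\tau|s)\,\mathbb E[\xi\mid\omega,s,\tau].
$$

Since $\pi_0$ is not random, Jensen's inequality also gives $\mathbb Ee^{tX}\le e^{Nt^2}$. Hence $X\ge-\epsilon_1$ except with probability $\delta/5$.

Next, $Y=\log\mathbb E_sU$ satisfies $\mathbb Ee^{tY}\le e^{Nt^2}$ for $t\ge1$. Take $t=1+\sqrt{\log(5/\delta)/N}$. Except with probability $\delta/5$, we get $Y\le Nt+\log(5/\delta)/t\le N+\epsilon_1$. On these two events,

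$$
\mathbb E_s\log Z\ge V^{\tilde\pi}-D(\tilde\pi)-\epsilon_1\ \text{ for all }\tilde\pi,\qquad \mathbb E_sU\le e^{N+\epsilon_1}.\tag{A3}
$$

For independent records, (A3) holds surely with $0$ in place of $\epsilon_1$.

**Step 2 (truncation).** Let $M=e^{R+\epsilon_n}$ and $\bar W=W\mathbf 1\{\xi\le\epsilon_n\}\le M$. We have $\Pr(\xi>\epsilon_n)\le\delta/(5n)$, and (A2) gives $\mathbb E[W-\bar W]\le M\delta/(5n)$. By a union bound and Markov's inequality, except with probability $2\delta/5$,

$$
\bar W_i=W_i\ \text{ for all }i,\qquad \mathbb E[W-\bar W\mid\omega]\le M/n.\tag{A4}
$$

**Step 3 (weighted Hellinger bound).** Condition on a seed satisfying the second part of (A4). For $\pi\in\Pi$, let $u=\sqrt{\pi/\pi_\lambda}$ on the support of $\pi_\beta$, and let $H_\pi^2(s)=\sum_\tau(\sqrt\pi-\sqrt{\pi_\lambda})^2$. Then

$$
\mathbb E[W(u-1)]=-\tfrac12\mathbb E_s[ZH_\pi^2].
$$

For $a\in[0,1]$ we have $u^a\le1+a(u-1)$, with $0^0=1$. Also $\bar W(u-1)\le W(u-1)+W-\bar W$. Therefore

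$$
\mathbb E\prod_{i=1}^nu(s_i,\tau_i)^{\bar W_i/M}\le\exp\Big(1-\frac n{2M}\mathbb E_s[ZH_\pi^2]\Big).
$$

Apply Markov's inequality and a union bound over $\Pi$, with total failure probability $\delta/5$. Together with the first part of (A4), this gives for all $\pi\in\Pi$

$$
\mathbb E_s[ZH_\pi^2]\le Me^{-\ell_\delta}+\frac1n\sum_iW_i\log\frac{\pi_\lambda(\tau_i|s_i)}{\pi(\tau_i|s_i)}.\tag{A5}
$$

For $\pi=\hat\pi_{\rm E}$ the last term is nonpositive. This is the only use of realizability or exact optimization.

**Step 4 (conversion to value).** Since $e^{-r}\le1$, Minkowski's inequality and (A1) give

$$
\Big(\sum_\tau\pi e^{-r}\Big)^{1/2}\le\sqrt{U/Z}+H_\pi .
$$

Jensen's inequality gives $V^\pi(s)\ge-\log\sum_\tau\pi e^{-r}$. Hence

$$
V^\pi(s)\ge\log Z-2\log\Big(\sqrt U+\sqrt{ZH_\pi^2}\Big).
$$

Averaging over $s$ and using concavity of the logarithm and the square root,

$$
V^\pi\ge\mathbb E_s\log Z-2\log\Big(\sqrt{\mathbb E_sU}+\sqrt{\mathbb E_s[ZH_\pi^2]}\Big).
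$$

Substituting (A3) and (A5) proves the claim. ∎

### A.2 Proof of Theorem 4.4

**Claim (restated).** *For $R\ge2$, with probability $1-e^{-d}$, every $\tilde\pi$ has $V^{\tilde\pi}-V^{\hat\pi_{\rm C}}\le A+\gamma(D(\tilde\pi)+8\log R+24)$.*

Define

$$
\phi(x)=\begin{cases}N-x,&x\le0,\\ N,&0\le x\le N,\\ 2\sqrt{Nx}-x,&N\le x\le4N,\\ 0,&x\ge4N,\end{cases}
\qquad x^\star=A-G=c-R.
$$

In the four cases of (4), $x^\star$ equals respectively

$$
N-G,\qquad \tfrac14\big(\sqrt N+\sqrt{3N-2G}\big)^2,\qquad 2N-G,\qquad N-G/2 .
$$

These lie in $[4N,\infty)$, $[N,4N]$, $[0,N]$ and $(-\infty,0]$. Substitution shows that in every case

$$
A=G+x^\star=N+\phi(x^\star).\tag{A6}
$$

The function $\phi$ measures how much weight clipping can remove.

**Lemma A.1 (Clipping).** *Let $R\ge\max\{2,N\}$, $r\in[0,R]$ and $x\in\mathbb R$. Put $w=\mathbb E\min\{e^{r+\xi},e^{R+x}\}$. Then*

$$
e^{\min\{r,R+x\}}\le(8R-1)w,\qquad \mathbb Ee^{r+\xi}\le8R\,e^{\phi(x)}w.
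$$

*Proof.* The noise has mean zero and variance at most $2N$. Cantelli's inequality gives $\Pr(\xi>-1)\ge1/(1+2N)$. The first claim follows because $e(1+2N)\le8R-1$.

For $x\le N$, the second claim follows from $\mathbb Ee^{r+\xi}\le e^{r+N}\le e^{\phi(x)+\min\{r,R+x\}}$.

For $N<x\le4N$, put $h=2\sqrt{Nx}\ge\max\{x,2N\}$. On $\{\xi\le h\}$ we have $e^{r+\xi}\le e^{h-x}\min\{e^{r+\xi},e^{R+x}\}$. By (A2), the event $\{\xi>h\}$ contributes at most $e^{r+h-x}$. So $\mathbb Ee^{r+\xi}\le e^{\phi(x)}(w+e^r)\le8Re^{\phi(x)}w$.

The case $x>4N$ follows from $x=4N$, since $w$ increases with $x$. ∎

The theorem is trivial if $A\ge R$. Note that $k\le11R^2$. If $\alpha>1/R$, then $\ell<\log(33R^3)$, and the theorem is trivial because $A+\gamma\ell\ge R$. So assume $N\le A<R$ and $\alpha\le1/R$.

**Step 1 (uniform concentration).** For $g$ with values in $[0,1]$, we have $\mathbb Ee^g\le e^{2\mathbb Eg}$ and $\mathbb Ee^{-g}\le e^{-\mathbb Eg/2}$. Hence each of

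$$
\mathbb E_ng\le2\mathbb Eg+\alpha,\qquad \mathbb Eg\le2\mathbb E_ng+2\alpha\tag{A7}
$$

fails with probability at most $e^{-n\alpha}=e^{-3kd}$. For all committees $J$ and $\pi\in J$, apply this to

$$
f\mathbf 1_{S_{J,\pi}},\qquad f\mathbf 1_{B_J},\qquad \zeta_J=\Big(1-\frac{m_{J\cup\{\pi_\lambda\}}}{m_J}\Big)\mathbf 1_{B_J^c}.
$$

There are at most $(k+2)e^{kd}$ such functions. So (A7) holds for all of them with probability at least $1-e^{-d}$. We work on this event.

**Step 2 (the tilt survives).** Let $J\ni\pi_\lambda$ and $S=S_{J,\pi_\lambda}$. For $s\in B_J$, the policy $\pi_\lambda$ gives the section of $S$ probability at most $m_J(s)<\kappa$. By Lemma A.1 and (A6),

$$
\mathbb E[f\mathbf 1_S]\le e^{-c}\,\mathbb E[W\mathbf 1_S]\le\kappa e^{-c}\,\mathbb E[W\mathbf 1_{B_J}]\le8R\kappa e^{A-N}\,\mathbb E[f\mathbf 1_{B_J}]=\frac{\mathbb E[f\mathbf 1_{B_J}]}{8k}.
$$

Now (A7) gives $\mathbb E_n[f\mathbf 1_S]\le\frac1{2k}\mathbb E_n[f\mathbf 1_{B_J}]+2\alpha$. So $\pi_\lambda$ is not discarded.

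**Step 3 (contexts without consensus).** Let $J$ be the chosen committee and $B=B_J$. The sets $S_{J,\pi}$, $\pi\in J$, cover all pairs with $s\in B$. Summing the tests passed by the members of $J$ gives

$$
\mathbb E_n[f\mathbf 1_B]\le\tfrac12\mathbb E_n[f\mathbf 1_B]+2k\alpha .
$$

By (A7), $\mathbb E[f\mathbf 1_B]\le10k\alpha=30k^2e^{-\ell}$.

Put $g=\mathbf 1_B\,(\min\{r,c\}-A)_+$. Since $c-A=\ell$, the first part of Lemma A.1 gives $\mathbb Ee^g\le1+240k^2R$. On $B$ we have $r\le A+\gamma g$. For $r\le c$ this uses $\gamma\ge1$, and for $r>c$ it uses $A+\gamma\ell\ge R$. Apply the Gibbs inequality to $g$ at each $s\in B$, and then Jensen's inequality:

$$
\mathbb E_s[\mathbf 1_BV^{\tilde\pi}(s)]\le A\mu(B)+\gamma\,\mathbb E_s[\mathbf 1_BD_s(\tilde\pi)]+\gamma\log(1+240k^2R).\tag{A8}
$$

**Step 4 (adding the tilt changes little).** Comparing the objective of $J$ with that of a singleton gives

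$$
|J|\le1+R\log(1+1/\kappa)\le1+R\big(R+\log(715R^3)\big)\le6R^2<k.
$$

So $J'=J\cup\{\pi_\lambda\}$ is also a committee of surviving policies. Outside $B$ we have $\kappa+m_J\le2m_J$. The optimality of $J$ therefore yields

$$
\frac12\mathbb E_n\zeta_J\le\mathbb E_n\frac{m_J-m_{J'}}{\kappa+m_J}\le\mathbb E_n\log\frac{\kappa+m_J}{\kappa+m_{J'}}\le\frac1R.
$$

By (A7), $\mathbb E\zeta_J\le6/R$.

**Step 5 (contexts with consensus).** Fix $s\notin B$ and let $t=1-\zeta_J(s)$. If $t>0$, the distribution $\pi'=Q_{J'}/m_{J'}$ satisfies $\hat\pi_{\rm C}\ge t\pi'$ and $\pi'\le\pi_\lambda/(t\kappa)$. By Jensen's inequality and (A1),

$$
V^{\hat\pi_{\rm C}}(s)\ge-t\log\sum_\tau\pi'e^{-r}\ge t\big(V^{\tilde\pi}(s)-D_s(\tilde\pi)-N+\log(t\kappa)\big).
$$

We have $N+\log(1/\kappa)=A+\log(64kR)$ and $t\log t\ge-1/e$. Hence

$$
V^{\tilde\pi}(s)-V^{\hat\pi_{\rm C}}(s)\le A+D_s(\tilde\pi)+\log(64kR)+R\zeta_J(s)+1/e.
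$$

This also holds trivially when $t=0$. Integrate over $B^c$ and add (A8). The claim follows from $\gamma\ge1$ and

$$
\log(1+240k^2R)+\log(64kR)+6+1/e\le8\log R+24.\qquad∎
$$

### A.3 Proof of Theorem 4.5

**Claim (restated).** *If $R\ge2$ and $\min\{L,d,\ell\}\ge C\log R$, then $\mathfrak M=\min\{R,A+\gamma L\}\pm O(\gamma\log R)$.*

The upper bound follows from Theorem 4.4, since $Re^{-d}\le1$.

For the lower bound, let $K=\lceil R\rceil+2$, $K'=K-1$ and $z=\log K=O(\log R)$. We may assume $R>3z$, as the bound is otherwise trivial. We use $T=1$ and $K$ items.

Write $[y]$ for the point mass at $y$, and $\mathcal N_y$ for the Gaussian law with mean $y$ and variance $2N$. For $x>0$, define the two-point law

$$
F_x=(1-q)[R-1]+q[R-1+h],\qquad q=\frac1{1+e^x},\quad h=2\sqrt{Nx}.\tag{A9}
$$

The Kearns–Saul inequality (Kearns and Saul 1998; Berend and Kontorovich 2013) states that a Bernoulli variable $b$ with mean $q\in(0,1/2)$ satisfies, for all real $t$,

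$$
\log\mathbb Ee^{t(b-q)}\le\frac{(1-2q)\,t^2}{4\log((1-q)/q)}.
$$

So the noise of $F_x$ satisfies Assumption 4.1. The mean of $F_x$ lies in $[R-1,R]$ whenever $hq\le1$.

**Step 1 (blocks).** Given a special item $\theta$, a *type* $(u,F;v,F')$ describes one context. The logger shows $\theta$ with probability $u/(u+v)$, and otherwise shows a uniformly random other item. Item $\theta$ has reward law $F$, and all other items have law $F'$. The tilt is uniform on the other items and gives $\theta$ the odds

$$
\rho=\frac{u\int e^y\,dF}{v\int e^y\,dF'} .
$$

A *block* is a finite list of types with a common $\rho$, mixed in proportion to their masses $u+v$. All its types have the same tilt $\pi^\theta$. The first type always has $v=1$, and its *gap* $\Delta$ is the mean of $F$ minus the mean of $F'$. The *cost* of a block is its mean value of $\log(1/p^\star)$.

A block is *flat* if it has one type and $\rho=1/K'$. Its tilt is then uniform for every $\theta$.

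A block is *masked* if the types after the first have total mass $O(1/K)$ and

$$
\sum_{\rm types}uF=\frac1{K'}\sum_{\rm types}vF'+\nu\tag{A10}
$$

for a nonnegative measure $\nu$ of mass at most $e^{-\ell}K^{-2}$. The left side is the reward measure recorded on $\theta$. The first term on the right is the measure recorded on each other item. Thus only $\nu$ reveals $\theta$.

**Step 2 (blocks force regret).** Mix at most two flat or masked blocks, with average cost strictly below $L$. We claim that $\mathfrak M$ is at least their average gap minus $O(1)$.

Split each block into $m=\lfloor d/(2z)\rfloor$ equally likely groups of $n_0$ equally likely contexts. Draw the type of each context independently. In a masked block, draw one uniform $\theta$ for each group. In a flat block, draw one for each context.

Let $\Pi$ consist of all policies that use some $\pi^\theta$ on each masked group and are uniform on flat groups. This class does not depend on the draws. It contains the tilt and has size at most $K^{2m}\le e^d$.

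Let $n_0\to\infty$. By the law of large numbers, the random instance lies in $\mathcal I$ with probability tending to one. The probability of a repeat among the $n$ training contexts and one test context tends to zero. Since regret is bounded by $R$, we may compute as if all these contexts had independent fresh types.

In a flat block, the special item of the test context is independent of the data. The learner picks it with probability $1/K$.

In a masked group, use (A10) to flag the records drawn from $\nu$. The flags are independent of $\theta$. The group contains a flagged record with probability at most

$$
\frac nm\,e^{-\ell}K^{-2}\le\frac{4z}{K^2}=O(1/K).
$$

Given that it contains none, the data are independent of its $\theta$. So the learner picks $\theta$ with probability $O(1/K)$. The test context has the first type with probability $1-O(1/K)$.

In both cases the expected regret on the block is at least $\Delta(1-O(1/K))=\Delta-O(1)$. This proves the claim.

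**Step 3 (the main block).** For each $a\ge3z$, we build a flat or masked block with

$$
\text{cost}\le a+O(1),\qquad \text{gap}\ge\min\{R,a+A\}-4z.\tag{A11}
$$

We may assume $a+A\le R$. Otherwise, continuously decrease $a$ toward $3z$, decrease $N$ toward $0$, and increase $\ell$ beyond $R$. This path ends with $a+A=3z<R$, so we can stop where $a+A=R$. A block for the new parameters also meets the original requirements. Put $p=e^{-a}\le K^{-3}$.

If $A-N\le3z$, use the single type $(p,[\Delta];1,\mathcal N_0)$ with $\Delta=a+N-\log K'$. This block is flat and satisfies (A11).

Otherwise set $\rho=e^{A-N}K^{-3}>1$ and $\Delta=a+A-3z\le R-1$, so that $pe^{\Delta-N}=\rho$. Use the following types, where the top law $F^+$ is chosen below.

| Type | $u$ | $F$ | $v$ | $F'$ |
|---|---|---|---|---|
| 1 | $p$ | $[\Delta]$ | $1$ | $\mathcal N_0$ |
| 2 | $\rho/(K'\rho-1)$ | $\mathcal N_0$ | $1/(K'\rho-1)$ | $\mathcal N_0$ |
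| 3 | $u_3=K'\rho^2e^N/\int e^y\,dF^+$ | $F^+$ | $K'p$ | $[\Delta]$ |

Each type has odds $\rho$. The multiples of $\mathcal N_0$ and $[\Delta]$ cancel in (A10), leaving $u_3F^+$. Type 2 has mass at most $2/(K'-1)$.

*Case $x^\star\le0$.* Here (A6) gives $A-N=G/2$. Take $F^+=\mathcal N_R$. Then $u_3=K'\rho^2e^{-R}\le e^{-\ell}K^{-5}$, so (A10) holds.

*Case $x^\star>0$.* Since $\phi(x^\star)=A-N>0$, we have $x:=\max\{x^\star,N\}\in[N,4N)$. Take $F^+=F_x$. By (A6), $h-x=A-N$ and $A\le G+x$. Also $hq\le2xe^{-x}\le1$. Put $\Gamma=1-q+qe^h$. Then

$$
\Gamma\ge\tfrac12e^{A-N}\ge2K'\rho,\qquad u_3=\frac{K'\rho^2e^{N-R+1}}{\Gamma}\le\tfrac12e^{A-R}K^{-2}.
$$

Add a fourth type,

$$
\big(u_4,\ F_x;\ u_4\Gamma/\rho,\ [R-1]\big),\qquad u_4=\frac{(1-q)u_3}{\Gamma/(K'\rho)-1+q}\le u_3 .
$$

It has odds $\rho$. Moreover $(1-q)(u_3+u_4)=u_4\Gamma/(K'\rho)$, so the multiples of $[R-1]$ cancel in (A10). Only the upper atom of $F_x$ remains. Its mass is

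$$
q(u_3+u_4)\le e^{A-R-x}K^{-2}\le e^{-\ell}K^{-2},
$$

as (A10) requires.

In both cases the types after the second have total mass $O(K^{-2})$. In the second case this uses $e^{A-R}\le p$. So the block is masked.

It remains to bound the cost. Item $\theta$ is optimal in every type. Type 1 costs at most $a+1$, and type 2 at most $\log2$. The remaining types have $v/u\le e^{R+N}\le e^{2R}$, so they contribute $O(R/K^2)$. This proves (A11).

**Step 4 (a block with an unseen item).** Suppose $R\ge\ell+2z$. Take only types 1 and 2, with $[0]$ in place of $\mathcal N_0$, and set

$$
p=e^{-\ell}K^{-2},\qquad \Delta=R,\qquad \rho=pe^R\ge1 .
$$

Then $\nu=p[R]$. This block is masked, has gap $R$, and costs at most $\ell+2z+1$.

**Step 5 (combining).** Steps 2 and 3 with $a=L-O(1)$ give

$$
\mathfrak M\ge\min\{R,A+L\}-O(z).\tag{A12}
$$

This finishes the proof if $\gamma=1$. Otherwise $\gamma\ell=R-A>\ell$, and the target value is $A+\gamma L'$, where $L'=\min\{L,\ell\}$.

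If $R<\ell+2z$, then $(\gamma-1)L'\le R-A-\ell<2z$, and (A12) again suffices.

If $R\ge\ell+2z$, give the block of Step 4 the weight

$$
t=\frac{L'-C_1z}{\ell+2z},
$$

and give the remaining weight to the block of Step 3 with $a=3z$. For a large universal $C_1$, the average cost is below $L$. For $C$ large relative to $C_1$, we have $t\in[0,1]$. Since $t\ell\ge L'-(C_1+2)z$, Step 2 gives

$$
\mathfrak M\ge A+t(R-A)-O(z)\ge A+\gamma L'-O(\gamma z).\qquad∎
$$

### A.4 Proof of Theorem 4.6

**Claim (restated).** *If also $d\ge C\log n$, the worst-case regret of $\hat\pi_{\rm E}$ is $\min\{R,\ L+\max\{N,G+2\sqrt{N\log n}\}\}\pm O(\log R)$.*

**Step 1 (upper bound).** If $N>\log n$, the formula equals $R$. Otherwise apply Theorem 4.3 with $\delta=1/R$. Then $\ell_\delta\ge\ell-O(1)$ and $\epsilon_n\le2\sqrt{N\log n}+\log(5R)$. The failure event adds at most $1$ to the expected regret.

**Step 2 (reduction).** Keep $K$ and $z$ from Section A.3. Since $A\ge N$, (A12) gives the lower bound $\min\{R,L+N\}-O(z)$. We may therefore assume $N\le R$.

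Put $x=\log(n/K^2)\ge\frac12\log n\ge2z$, and take $h$, $q$ and $F_x$ from (A9). Then $hq\le2\sqrt{Rx}\,e^{-x}\le2\sqrt R/K\le1$. Let

$$
\eta=G+h-4z,\qquad \Delta=\min\{R,L+\eta\}.
$$

It suffices to force regret $\Delta-O(z)$. Indeed, if $x\ge N$ then $h\ge2\sqrt{N\log n}-2z$. If $x<N$ then $h\ge2x\ge\ell$, so $\Delta\ge R-4z$. The case $\eta<0$ is covered by (A12), so assume $\eta\ge0$.

**Step 3 (instance).** One context $s_0$ has probability $1-1/K$. There the logger shows a good item of reward $\Delta$ with probability $e^{-L}$, and otherwise shows one fixed bad item. At $s_0$ there is no noise, and every item but the good one has reward $0$.

The remaining probability is spread evenly over $Kn^2$ other contexts. In each of them every item has reward law $F_x$. The logger gives probability $1/2$ to one item and $1/(2I)$ to each of $I=\lfloor e^{d/2}\rfloor$ rare items. The tilt equals the logger on these contexts. The mean of $\log(1/p^\star)$ is at most $L$.

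Let $\Pi$ contain $\pi_\lambda$ and one policy $\pi_{s,j}$ for each $s\ne s_0$ and each rare item $j$. This policy always plays $j$ at $s$. At $s_0$ it plays the good item with probability $1/K$ and the bad item otherwise. Elsewhere it equals $\pi_\lambda$. Since $d\ge C\log n$, we have $|\Pi|=1+Kn^2I\le e^d$.

**Step 4 (one record decides the fit).** With probability $1-O(1/K)$, the following all hold.

- No context other than $s_0$ is repeated. This fails with probability at most $1/K$.
- Some record at a context $s\ne s_0$ has a rare item $j$ and reward $R-1+h$. This fails with probability at most $e^{-nq/(2K)}\le e^{-K/4}$.
- The records at $s_0$ have total weight at most $2Kne^\eta$. This follows from Markov's inequality, as their expected total is at most $n(e^{\Delta-L}+1)\le2ne^\eta$.

Compare $\pi_{s,j}$ with $\pi_\lambda$ in the sum in (2). At $s$ it gains

$$
e^{R-1+h}\log(2I)\ge\frac{de^{R+h}}{2e}.
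$$

At $s_0$ it loses at most $2zKne^\eta=2zK^{-3}de^{R+h}$. The gain is larger, because $K\ge4$. Hence $\hat\pi_{\rm E}\ne\pi_\lambda$. Every other policy in $\Pi$ has regret $\Delta(1-1/K)^2$, so the expected regret is at least $\Delta-O(1)$. ∎

### A.5 Proof of Corollary 4.7

We restore the original units. Every branch of (4) satisfies

$$
A-N\ge(G+3N)/5 .
$$

On the curved branch this follows from concavity in $G$ and the two endpoint values. On the other branches it is immediate.

The function $G+3N$ decreases in $\lambda$ and vanishes at $\lambda_n=(R+\sqrt{R^2+6\sigma^2\ell})/(2\ell)$. For $\lambda\ge\lambda_n$ we have $A=N$ and $\gamma=\lambda$. So $A+\gamma L=\lambda L+\sigma^2/(2\lambda)$, whose minimizer on this range is $\lambda^\star$.

For $\lambda\le\lambda_n$,

$$
A+\gamma L\ \ge\ \frac R5+\lambda\Big(L-\frac\ell5\Big)+\frac{4\sigma^2}{5\lambda},
$$

with equality at $\lambda_n$. The right side is nonincreasing in $\lambda$ because $\ell\ge5L$. So no smaller temperature does better.

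Finally, the minimum lies between $\lambda^\star L$ and $2\lambda^\star L$, and $\lambda^\star$ is of order $\sigma/\sqrt L+R/\ell$. ∎
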